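\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=1.25in,top=1in,right=1.25in,bottom=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
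\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\beps}{{\bm\varepsilon}}
\newcommand{\bSigma}{{\bm\Sigma}}
\newcommand{\bTheta}{{\bm\Theta}}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\mv}{\mathcal{V}}
\newcommand{\mb}{\mathcal{B}}
\allowdisplaybreaks

\title{Model Collapse Without Local Laws: An Elementary Proof of the Limiting Risk Under Real and Synthetic Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is retrained on its own outputs can be protected from collapse by a steady supply of real labels. Garg, Bhattacharya and Sur made this precise for overparametrized linear regression. They found the long-run risk of minimum-$\ell_2$-norm interpolation and of ridge regression, and showed that the interpolator does best when the real labels have weight $1/\varphi$, with $\varphi$ the golden ratio. Their proof imports a local law, a two-resolvent deterministic equivalent and the risk formula for ridgeless regression. We prove both risk theorems without these inputs, for general covariance, almost surely, and under the original assumption of $4+\epsilon$ moments. We normalize the resolvent so that overparametrization alone controls the denominators in its rank-one updates. A single martingale estimate then covers every penalty, including zero. Apart from basic linear algebra and probability, the only result we use is Burkholder's inequality.
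\end{abstract}

\section{Introduction}

Repeated training on synthetic data can make a model steadily worse, an effect known as \emph{model collapse} \citep{shumailov2024}. Experiments suggest that adding fresh real data in each round is a remedy \citep{alemohammad2024}, which raises the question of how much weight the real data should get. In low-dimensional problems, \citet{he2025} found that the answer is the reciprocal of the golden ratio. \citet{garg2025} showed that the same weight is optimal for min-$\ell_2$-norm interpolation under overparametrization. They obtained this from an exact formula for the limiting risk (their Theorem~3.1), and they gave a companion formula for ridge regression (their Theorem~3.4). This paper gives a short, self-contained proof of these two theorems.

The original proof, which is the only one we know, has two stages. The first computes the mean and covariance of each iterate by induction. The second passes to the high-dimensional limit by citation: the ridge variance comes from the local law of \citet{knowles2017}, the ridge bias from a two-resolvent equivalent of \citet{bach2024}, and both terms for the interpolator from \citet{hastie2022}. The difficulty lies in this second stage. The result of \citet{hastie2022} rests in turn on the anisotropic local law and on a passage to zero penalty. That of \citet{bach2024} is stated for i.i.d.\ sub-Gaussian entries, whereas the two theorems assume only $4+\epsilon$ moments.

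Several works reach limits of this kind without local laws. The closest to ours is \citet[Section~7]{cheng2024}, and we borrow its central idea: add the rows of the design to a resolvent one at a time, while removing a multiple of the population covariance, so that the result is nearly a martingale. There the multiples are random and are defined by an implicit equation at each step, the covariates are sub-Gaussian or convexly concentrated, and zero penalty needs a further argument. \citet{misiakiewicz2024} combine a martingale bound for the fluctuations with a leave-one-out computation of the mean. Most recently, \citet{stark2026} obtained one- and two-resolvent equivalents in probability under four moments and almost surely under eight, for spectral parameters that exclude zero penalty. In the context of sketching, \citet{derezinski2020} computed the mean of a random projection by applying rank-one updates to the projection itself, a viewpoint that we also adopt.

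The theorems below are due to \citet{garg2025}. Our contribution is the proof, which is simpler in two respects.

(i) \textbf{One estimate replaces the random matrix theory.}
We run the interpolation of \citet{cheng2024} along a deterministic straight line. Its drift is then bounded by the error already accumulated, and the discrete Gronwall inequality closes the estimate (Lemma~\ref{lem:swap}). This gives concentration and identifies the limit in the same step. We need no complex spectral parameter, no limiting law for the sample eigenvalues, and no stability analysis of a fixed-point equation.

(ii) \textbf{The same estimate holds at zero penalty.}
We work with a matrix that lies between $0$ and $\bI$ and has trace at least $p-n$, whatever the penalty. This trace bound does the work usually done by a positive penalty. Hence we never exchange the limits of vanishing penalty and growing dimension, and we never bound the smallest or largest singular value of the design.

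\paragraph{Paper Structure}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the two theorems and the two propositions behind them. Section~\ref{sec:discussion} comments on the assumptions. Appendix~\ref{app:main} contains the complete proof of both theorems, and Appendix~\ref{app:rest} proves a corollary on the optimal ridge weight.

\section{Problem Setup}\label{sec:setup}

Fix a design $\bX\in\R^{n\times p}$ with rows $\bx_1^\top,\dots,\bx_n^\top$, a signal $\bbeta\in\R^p$, a weight $w\in(0,1)$ and a penalty $\lambda\ge0$. Round $t\ge0$ supplies real labels $\by_t=\bX\bbeta+\beps_t$. The first fit is $\hb_{0,\lambda}=(\bX^\top\bX+n\lambda\bI)^\dagger\bX^\top\by_0$, where $\dagger$ is the Moore--Penrose inverse. Each later fit also uses labels generated by its predecessor:
\begin{equation}\label{eq:iteration}
\widetilde\by_t=\bX\hb_{t-1,\lambda}+\widetilde\beps_t,\qquad
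\hb_{t,\lambda}=(\bX^\top\bX+n\lambda\bI)^\dagger\bX^\top\big(w\by_t+(1-w)\widetilde\by_t\big).
\end{equation}
This is ridge regression for $\lambda>0$ and min-$\ell_2$-norm interpolation for $\lambda=0$. We consider a sequence of such problems in which $\bbeta$ is deterministic, $p/n\to\gamma\in(1,\infty)$ and $\|\bbeta\|^2\to b_\star\in(0,\infty)$.

\begin{ass}\label{ass:main}
There are constants $\tau\in(0,1]$, $\upsilon>4$ and $\sigma>0$ for which the following hold.

(i) $\bX=\bZ\bSigma^{1/2}$, where $\bSigma$ is deterministic with $\tau\bI\preceq\bSigma\preceq\tau^{-1}\bI$, and the entries of $\bZ$ are independent with $\E Z_{ij}=0$, $\E Z_{ij}^2=1$ and $\E|Z_{ij}|^\upsilon\le\tau^{-1}$.

(ii) The vectors $\beps_0,\beps_1,\widetilde\beps_1,\beps_2,\widetilde\beps_2,\dots$ are independent of each other and of $\bX$. Each has mean zero and covariance $\sigma^2\bI$.
\end{ass}

This is the model of \citet{garg2025}, except that we need only two moments of the noise. The entries of $\bZ$ need not be identically distributed, and the designs for different $n$ may be coupled in any way.

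\subsection{Risk}
An estimator is judged by its excess prediction error given the design,
\[
R(\hb;\bbeta)=\E\big[\|\hb-\bbeta\|_\bSigma^2\mid\bX\big]
=\big\|\E[\hb\mid\bX]-\bbeta\big\|_\bSigma^2+\Tr\big[\bSigma\,\mathrm{Cov}(\hb\mid\bX)\big],
\]
where $\|\bv\|_\bSigma^2=\bv^\top\bSigma\bv$. We call the two terms the bias and the variance.

\section{Main Results}\label{sec:main}

Let $(s_k,\bv_k)$ be orthonormal eigenpairs of $\bSigma$. As in \citet{garg2025}, we assume the weak convergence
\[
\frac1p\sum_{k=1}^p\delta_{s_k}\Rightarrow H,\qquad
\frac1{\|\bbeta\|^2}\sum_{k=1}^p(\bv_k^\top\bbeta)^2\delta_{s_k}\Rightarrow G.
\]
This and the assumptions of Section~\ref{sec:setup} are in force in every statement below. Put
\[
g(\mu)=\gamma\int\frac{x}{1+\mu x}\,dH(x),\qquad c(w)=\frac{w^2+(1-w)^2}{w(2-w)}.
\]
For $a\ge0$, the function $\mu\mapsto\mu(a+g(\mu))$ on $[0,\infty)$ increases strictly from $0$ to a limit that is at least $\gamma>1$. So there is a unique $m=m(-a)>0$ with
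\begin{equation}\label{eq:m}
1/m=a+g(m).
\end{equation}
This is the function $m(z)$ of \citet{garg2025} on the half-line $z\le0$. Define $\kappa=\kappa(a)$ by
\begin{equation}\label{eq:kappa}
\frac1\kappa=1+m^2g'(m)=1-\gamma\int\frac{m^2x^2}{(1+mx)^2}\,dH.
\end{equation}
Since $0<mx/(1+mx)<1$, the right side exceeds $1-mg(m)=am\ge0$. Implicit differentiation of \eqref{eq:m} therefore gives $\kappa(a)=m'(-a)/m(-a)^2$.

\subsection{\texorpdfstring{Min-$\ell_2$-norm interpolator}{Min-l2-norm interpolator}}

\begin{thm}[Interpolator risk; Theorem 3.1 of Garg et al.]\label{thm:interp}
For every $w\in(0,1)$, almost surely,
\[
\lim_{n\to\infty}\lim_{t\to\infty}R(\hb_{t,0};\bbeta)=\sigma^2c(w)\mv+b_\star\mb,
\]
where
\[
\mv=\frac{m'(0)}{m(0)^2}-1,\qquad \mb=\frac{m'(0)}{m(0)^2}\int\frac{x}{(1+m(0)x)^2}\,dG.
\]
The unique weight that minimizes this limit is $w^\star=1/\varphi$, where $\varphi=(1+\sqrt5)/2$.
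\end{thm}

\subsection{Ridge regression}
Mixing produces two effective penalties, $a_1=\lambda/w$ and $a_2=\lambda/(2-w)$. Write $m_1=m(-a_1)$ and $m_2=m(-a_2)$.

\begin{thm}[Ridge risk; Theorem 3.4 of Garg et al.]\label{thm:ridge}
For every $w\in(0,1)$ and $\lambda>0$, almost surely,
\[
\lim_{n\to\infty}\lim_{t\to\infty}R(\hb_{t,\lambda};\bbeta)=\sigma^2c(w)\mv_\lambda+b_\star\mb_\lambda,
\]
where
\[
\mv_\lambda=\frac{w(2-w)}{2(1-w)\lambda}\big(g(m_1)-g(m_2)\big),\qquad
\mb_\lambda=\kappa(a_1)\int\frac{x}{(1+m_1x)^2}\,dG.
\]
\end{thm}

When $G=H$, for instance when $\bSigma=\alpha\bI$, \citet{garg2025} also describe the shape of this limit, using the theory of Stieltjes functions. The following part of their description can be read off from the finite-sample risk. Together with Theorem~\ref{thm:ridge}, it gives their Theorem~3.2 on isotropic features.

\begin{corollary}[Optimal mixing]\label{cor:convex}
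If $G=H$ and $\lambda>0$, the limiting risk is log-convex in $w$. Its continuous extension to $(0,1]$ has a unique minimizer, which lies in $[1/2,1]$.
\end{corollary}

\subsection{Two ingredients}
Let $\bS=\bX^\top\bX/n$ have orthonormal eigenpairs $(\ell_j,\bu_j)$, and set
\[
\bP_a=(\bI+\bS/a)^{-1}\quad(a>0),\qquad \bP_0=\lim_{a\downarrow0}\bP_a.
\]
Thus $\bP_0$ is the orthogonal projection onto $\ker\bX$. The first ingredient takes the limit in $t$. It collects formulas from Appendix~A of \citet{garg2025}, which we derive from a scalar recursion.

\begin{prop}[Long-run risk]\label{prop:time}
For every $\bX$, $w\in(0,1)$ and $\lambda\ge0$,
\begin{equation}\label{eq:finite}
\lim_{t\to\infty}R(\hb_{t,\lambda};\bbeta)=\bbeta^\top\bP_{a_1}\bSigma\bP_{a_1}\bbeta+\sigma^2c(w)V_n,\qquad
V_n=\frac1n\sum_{j:\,\ell_j>0}\frac{\ell_j\,\|\bu_j\|_\bSigma^2}{(\ell_j+a_1)(\ell_j+a_2)}.
\end{equation}
\end{prop}

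The second ingredient takes the limit in $n$.

\begin{prop}[Deterministic equivalents]\label{prop:equiv}
Fix $a\ge0$, and let $m=m(-a)$ and $\kappa=\kappa(a)$. Let $\bTheta\succeq0$ be deterministic $p\times p$ matrices with bounded trace. Suppose that $\Tr[\bTheta(\bI+\mu\bSigma)^{-1}]\to\psi(\mu)$ for every $\mu>0$, where $\psi$ is differentiable. Then, almost surely,
\[
\Tr[\bTheta\bP_a]\to\psi(m),\qquad \Tr[\bTheta\bP_a\bSigma\bP_a]\to-\kappa\,\psi'(m).
\]
\end{prop}

The bias corresponds to $\bTheta=\bbeta\bbeta^\top$ and the variance to $\bTheta=\bSigma/n$.

\textbf{Idea of the proof:} Consider the inverse $\bM=(\bI+\mu\bSigma)^{-1}$. Adding $\bx_1\bx_1^\top/(na)$ inside the inverse lowers it by $\bM\bx_1\bx_1^\top\bM/(na+\bx_1^\top\bM\bx_1)$. On average this is about $(h/n)\bM\bSigma\bM$, where $1/h=a+\Tr[\bSigma\bM]/n$. Decreasing $\mu$ by $h/n$ raises the inverse by the same amount, to first order. After $n$ such exchanges we should therefore have
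\[
\big(\bI+(\mu-h)\bSigma+\bS/a\big)^{-1}\approx(\bI+\mu\bSigma)^{-1}.
\]
Equation~\eqref{eq:m} says that $\mu-h$ vanishes in the limit at $\mu=m$. The value at that point gives $\bP_a$, and the slope gives $\bP_a\bSigma\bP_a$. Appendix~\ref{app:equiv} makes this rigorous.

\section{Discussion}\label{sec:discussion}
The proof separates the roles of the assumptions. The golden ratio comes from a scalar autoregression and does not depend on the law of the design. Overparametrization keeps the denominators of the rank-one updates of order $n$. The condition $\upsilon>4$ makes the error probabilities summable.

That last condition cannot be relaxed to $\upsilon=4$ in the almost sure limit of the bias. Take $\bSigma=\bI$ and $\bbeta=\be_1$, with independent designs for different $n$. Fill all columns but the first with random signs. For a constant $K$ and $n>K$, let $Z_{i1}$ be symmetric with unit variance, with $Z_{i1}^2=Kn$ with probability $n^{-2}$ and $Z_{i1}^2$ constant otherwise. The fourth moments are bounded. By the second Borel--Cantelli lemma, for infinitely many $n$ some row has $Z_{i1}^2=Kn$. Along these $n$ the bias of the interpolator is $\be_1^\top\bP_0\be_1\le1-Z_{i1}^2/\|\bx_i\|^2\to\gamma/(K+\gamma)$. For large $K$ this is below $\mb=1-1/\gamma$.

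We have not revisited the further results of \citet{garg2025} on how the optimal ridge weight depends on the parameters, or on other sampling schemes. Our proof uses independence within a row only through Lemma~\ref{lem:forms}. It therefore extends to any design with independent rows, each with second-moment matrix $\bSigma$, that satisfy the bounds of that lemma.

\appendix

\section{Proof of Theorems~\ref{thm:interp} and~\ref{thm:ridge}}\label{app:main}

\subsection{Notation}
Put $q=\upsilon/2>2$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|W\|_r=(\E|W|^r)^{1/r}$ for a scalar random variable $W$. Constants $C$, and those implicit in $O(\cdot)$, are deterministic. They depend only on $\tau,\upsilon,\gamma$ and on the parameters $\delta,\mu$ where these appear. We take $n$ so large that $(\gamma+1)/2\le p/n\le2\gamma$.

We use Burkholder's inequality \citep[Theorem~3.2]{burkholder1973}, followed by Minkowski's: for martingale differences $\xi_j$ and $r\ge2$,
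\begin{equation}\label{eq:burk}
\Big\|\sum_j\xi_j\Big\|_r\le C_r\Big\|\Big(\sum_j\xi_j^2\Big)^{1/2}\Big\|_r\le C_r\Big(\sum_j\|\xi_j\|_r^2\Big)^{1/2}.
\end{equation}
Since $\sum_nn^{-q/2}<\infty$, Markov's inequality and the Borel--Cantelli lemma show that
\begin{equation}\label{eq:bc}
\|W_n\|_q=O(n^{-1/2})\quad\Longrightarrow\quad W_n\to0\ \text{ almost surely}.
\end{equation}

\subsection{Long-run risk}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Condition on $\bX$ and let $\xi_{t,j}=\bu_j^\top\hb_{t,\lambda}$. If $\ell_j=0$, then $\xi_{t,j}=0$. Otherwise \eqref{eq:iteration} reads
\[
(\ell_j+\lambda)\xi_{t,j}=(1-w)\ell_j\,\xi_{t-1,j}+w\ell_j\,\bu_j^\top\bbeta+\tfrac1n(\bX\bu_j)^\top\big(w\beps_t+(1-w)\widetilde\beps_t\big).
\]
The vectors $\bX\bu_j$ are orthogonal, with squared norms $n\ell_j$. So different coordinates are uncorrelated, and each is an autoregression with coefficient $(1-w)\ell_j/(\ell_j+\lambda)<1$. Its mean and variance converge to their fixed points,
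\[
\frac{\ell_j}{\ell_j+a_1}\,\bu_j^\top\bbeta
\qquad\text{and}\qquad
\frac{\sigma^2(w^2+(1-w)^2)\,\ell_j/n}{(\ell_j+\lambda)^2-(1-w)^2\ell_j^2}
=\frac{\sigma^2c(w)\,\ell_j}{n(\ell_j+a_1)(\ell_j+a_2)}.
\]
The limiting mean vector is thus $\bbeta-\bP_{a_1}\bbeta$, and \eqref{eq:finite} follows.
\end{proof}

\subsection{Deterministic equivalents}\label{app:equiv}

We need three bounds for a single row. The first two are standard \citep[cf.][Lemma~B.26]{bai2010}. The third uses the fact that only the diagonal of a quadratic form involves squares of the entries, and large squares cannot make a nonnegative form small.

\begin{lemma}[One row]\label{lem:forms}
Let $\bx$ be any of the $\bx_i$, and let $\bv$ and $\bA$ be deterministic with $\|\bv\|\le1$ and $0\preceq\bA\preceq\bI$. Then
\[
\|\bv^\top\bx\|_{2q}\le C,\qquad \big\|\bx^\top\bA\bx-\Tr[\bSigma\bA]\big\|_q\le C\sqrt n.
\]
If also $\Tr[\bSigma\bA]\ge\delta n$ with $\delta>0$, then $\Prob(\bx^\top\bA\bx<\delta n/4)\le Cn^{-q}$.
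\end{lemma}

\begin{proof}
Write $\bx=\bSigma^{1/2}\bz$. The first bound is \eqref{eq:burk} for a linear form in $\bz$. With $\bB=\bSigma^{1/2}\bA\bSigma^{1/2}$,
\[
\bx^\top\bA\bx=\sum_jB_{jj}z_j^2+U,\qquad U=2\sum_jz_j\sum_{l<j}B_{jl}z_l.
\]
The rows of $\bB$ have norm at most $1/\tau$. By \eqref{eq:burk} and independence, $U$ is a sum of $p$ martingale differences that are bounded in $L^{2q}$. A second use of \eqref{eq:burk} gives $\|U\|_{2q}\le C\sqrt n$. Likewise $\|\sum_jB_{jj}(z_j^2-1)\|_q\le C\sqrt n$, and the second bound follows.

For the third, $B_{jj}\ge0$ implies $\bx^\top\bA\bx\ge Y:=\sum_jB_{jj}\min(z_j^2,2/\tau)+U$. Since $\E\min(z_j^2,2/\tau)\ge1-\frac\tau2\E z_j^4\ge\frac12$, we have $\E Y\ge\delta n/2$. The diagonal terms of $Y$ are bounded, so \eqref{eq:burk} gives $\|Y-\E Y\|_{2q}\le C\sqrt n$. Markov's inequality with exponent $2q$ finishes the proof.
\end{proof}

For $a>0$, $\theta\ge0$ and $0\le k\le n$, define
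\[
\bQ_k(\theta)=\Big(\bI+\theta\bSigma+\frac1{na}\sum_{i\le k}\bx_i\bx_i^\top\Big)^{-1}.
\]
These positive matrices decrease as $a\downarrow0$, and for $a=0$ we define $\bQ_k(\theta)$ as their limit. In all cases $\bQ_0(\theta)=(\bI+\theta\bSigma)^{-1}$, $\bQ_n(0)=\bP_a$ and $0\preceq\bQ_k(\theta)\preceq\bQ_{k-1}(\theta)\preceq\bI$.

\begin{lemma}[Linear algebra]\label{lem:algebra}
For all $a,\theta,\eta\ge0$, writing $\bQ_k=\bQ_k(\theta)$,
\begin{gather}
(na+\bx_k^\top\bQ_{k-1}\bx_k)(\bQ_{k-1}-\bQ_k)=\bQ_{k-1}\bx_k\bx_k^\top\bQ_{k-1},\label{eq:sm}\\
\big\|\bQ_k(\theta+\eta)-\bQ_k+\eta\,\bQ_k\bSigma\bQ_k\big\|\le\eta^2/\tau^2,\label{eq:taylor}\\
\Tr[\bSigma\bQ_k]\ge\tau(p-n)/(1+\theta/\tau).\label{eq:trace}
\end{gather}
\end{lemma}

\begin{proof}
All three statements survive the limit $a\downarrow0$, so let $a>0$. The first is the Sherman--Morrison formula. Two uses of the identity $\bQ_k(\theta+\eta)=\bQ_k-\eta\bQ_k\bSigma\bQ_k(\theta+\eta)$ show that the matrix in \eqref{eq:taylor} equals $\eta^2\bQ_k\bSigma\bQ_k\bSigma\bQ_k(\theta+\eta)$. Finally, $\bQ_k\succeq((1+\theta/\tau)\bI+\bS/a)^{-1}$, and $\bS$ has at least $p-n$ zero eigenvalues.
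\end{proof}

The next lemma is the main step. It uses the interpolation of \citet{cheng2024} with equal, deterministic increments.

\begin{lemma}[Exchanging rows for covariance]\label{lem:swap}
Let $a\ge0$ and $\mu>0$. Define $h=h_n(\mu)$ by $1/h=a+\frac1n\Tr[\bSigma\bQ_0(\mu)]$, and suppose that $h\le\mu$. Then for every deterministic $\bTheta\succeq0$,
\[
\big\|\Tr\big[\bTheta\big(\bQ_n(\mu-h)-\bQ_0(\mu)\big)\big]\big\|_q\le Cn^{-1/2}\Tr\bTheta.
\]
\end{lemma}

\begin{proof}
Set
\[
\bM_k=\bQ_k(\mu-kh/n),\qquad \bN_k=\bQ_{k-1}(\mu-kh/n),\qquad
D_k=\sup_{\|\bu\|=1}\big\|\bu^\top(\bM_k-\bM_0)\bu\big\|_q,
\]
where the supremum is over deterministic vectors. Expanding $\bTheta$ in its eigenbasis gives
\begin{equation}\label{eq:test}
\big\|\Tr[\bTheta(\bM_k-\bM_0)]\big\|_q\le D_k\Tr\bTheta,
\end{equation}
so it suffices to show that $D_n\le Cn^{-1/2}$. Let $\E_{k-1}$ and $\Prob_{k-1}$ denote conditioning on $\bx_1,\dots,\bx_{k-1}$. These rows determine $\bN_k$, so Lemma~\ref{lem:forms} applies conditionally to $\bx_k$ and $\bN_k$.

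\emph{Size of one step.} Fix a unit vector $\bu$, and let
\[
\Delta_k=\bu^\top(\bN_k-\bM_k)\bu\in[0,1],\qquad d_k=a+\tfrac1n\bx_k^\top\bN_k\bx_k.
\]
By \eqref{eq:sm}, $d_k\Delta_k=(\bu^\top\bN_k\bx_k)^2/n$. By \eqref{eq:trace}, $\Tr[\bSigma\bN_k]\ge\delta n$ for some $\delta=\delta(\tau,\gamma,\mu)>0$. Hence
\begin{equation}\label{eq:step}
\E_{k-1}\Delta_k^q\le\Prob_{k-1}(d_k<\delta/4)+\Big(\frac4{\delta n}\Big)^q\E_{k-1}|\bu^\top\bN_k\bx_k|^{2q}\le Cn^{-q}.
\end{equation}

\emph{Drift of one step.} By \eqref{eq:taylor}, $\bN_k-\bM_{k-1}=\frac hn\bN_k\bSigma\bN_k+O(n^{-2})$ in operator norm. Since $\frac1n\bu^\top\bN_k\bSigma\bN_k\bu=\E_{k-1}[d_k\Delta_k]$, we obtain
\begin{equation}\label{eq:doob}
\bu^\top(\bM_k-\bM_{k-1})\bu=\big(\E_{k-1}\Delta_k-\Delta_k\big)+\E_{k-1}\big[(hd_k-1)\Delta_k\big]+O(n^{-2}).
\end{equation}
The definition of $h$ and the bound $\|\bN_k-\bM_{k-1}\|=O(1/n)$ give
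\[
hd_k-1=\frac hn\big(\bx_k^\top\bN_k\bx_k-\Tr[\bSigma\bN_k]\big)+\frac hn\Tr[\bSigma(\bM_{k-1}-\bM_0)]+O(1/n).
\]
By the conditional Cauchy--Schwarz inequality, Lemma~\ref{lem:forms} and \eqref{eq:step},
\[
\big|\E_{k-1}[(hd_k-1)\Delta_k]\big|\le\frac Cn\Big(n^{-1/2}+\frac1n\big|\Tr[\bSigma(\bM_{k-1}-\bM_0)]\big|\Big).
\]
By \eqref{eq:test} with $\bTheta=\bSigma/n$, the right side has $L^q$ norm at most $\frac Cn(n^{-1/2}+D_{k-1})$.

\emph{Summing the steps.} Sum \eqref{eq:doob} over the first $k$ steps. The first terms on the right are martingale differences, and their sum has $L^q$ norm at most $Cn^{-1/2}$ by \eqref{eq:burk} and \eqref{eq:step}. Taking the supremum over $\bu$ yields
\[
D_k\le Cn^{-1/2}+\frac Cn\sum_{j=0}^{k-1}D_j.
\]
By induction, $D_k\le Cn^{-1/2}(1+C/n)^k\le Ce^Cn^{-1/2}$ for all $k\le n$.
\end{proof}

To reach $\bP_a\bSigma\bP_a$ we differentiate in the coefficient of $\bSigma$, as do \citet{hastie2022} and \citet{cheng2024}. Because \eqref{eq:taylor} is uniform in $n$ and $a$, a difference quotient is enough.

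\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
As $n\to\infty$,
\[
\mu-h_n(\mu)\to\theta(\mu):=\mu-\frac1{a+g(\mu)}.
\]
By \eqref{eq:m} and \eqref{eq:kappa}, $\theta(m)=0$ and $\theta'(m)=1/\kappa$. For $\mu>m$ we have $\mu(a+g(\mu))>1$, so $\theta(\mu)>0$ and Lemma~\ref{lem:swap} applies for all large $n$. By \eqref{eq:bc}, almost surely,
\[
\Tr\big[\bTheta\bQ_n(\mu-h_n(\mu))\big]\to\psi(\mu)\qquad\text{for every rational }\mu>m.
\]
Work on this event. The sequences $A_n=\Tr[\bTheta\bP_a]$ and $B_n=\Tr[\bTheta\bP_a\bSigma\bP_a]$ are bounded. Expanding $\bQ_n$ around $0$ by \eqref{eq:taylor} gives
\[
\limsup_{n\to\infty}\big|A_n-\theta(\mu)B_n-\psi(\mu)\big|\le K\theta(\mu)^2,\qquad K=\tau^{-2}\sup_n\Tr\bTheta.
\]
Letting $\mu\downarrow m$ shows that $A_n\to\psi(m)$. Substituting this limit and dividing by $\theta(\mu)$, we get
\[
\limsup_{n\to\infty}\Big|B_n-\frac{\psi(m)-\psi(\mu)}{\theta(\mu)}\Big|\le K\theta(\mu).
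\]
Letting $\mu\downarrow m$ again shows that $B_n\to-\psi'(m)/\theta'(m)=-\kappa\psi'(m)$.
\end{proof}

\subsection{Variance}\label{app:var}
Proposition~\ref{prop:equiv} with $\bTheta=\bSigma/n$ and $\psi=g$ shows that for each $a\ge0$, almost surely,
\begin{equation}\label{eq:traces}
\frac1n\Tr[\bSigma\bP_a]\to g(m),\qquad \frac1n\Tr[\bSigma\bP_a\bSigma\bP_a]\to-\kappa g'(m)=\frac{\kappa-1}{m^2}.
\end{equation}

\emph{The case $\lambda>0$.} As in \citet{garg2025}, we use partial fractions. Since $\frac{(a_1-a_2)\ell}{(\ell+a_1)(\ell+a_2)}=\frac{a_1}{\ell+a_1}-\frac{a_2}{\ell+a_2}$ and $a_1-a_2=\frac{2(1-w)\lambda}{w(2-w)}$, almost surely
\begin{equation}\label{eq:var_ridge}
V_n=\frac{\Tr[\bSigma\bP_{a_1}]-\Tr[\bSigma\bP_{a_2}]}{n(a_1-a_2)}\to\frac{g(m_1)-g(m_2)}{a_1-a_2}=\mv_\lambda.
\end{equation}

\emph{The case $\lambda=0$.} Now $V_n=\Tr[\bSigma(\bX^\top\bX)^\dagger]=\sum_{i=1}^n\|\bX^\dagger\be_i\|_\bSigma^2$, where $\be_i$ are the standard basis vectors of $\R^n$. We compute the columns of $\bX^\dagger$ as in the negative second moment identity of \citet{tao2010}. Let $\bP^{(i)}$ be the orthogonal projection onto $\{\bx_j:j\ne i\}^\perp$, and put
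\begin{align*}
\rho_i&=\tfrac1n\bx_i^\top\bP^{(i)}\bx_i, & \nu_i&=\tfrac1n\bx_i^\top\bP^{(i)}\bSigma\bP^{(i)}\bx_i,\\
\rho&=\tfrac1n\Tr[\bSigma\bP_0], & \nu&=\tfrac1n\Tr[\bSigma\bP_0\bSigma\bP_0].
\end{align*}
The matrix $\bP^{(i)}$ is independent of $\bx_i$, and $\bP^{(i)}-\bP_0$ is a projection of rank at most one. So replacing $\bP_0$ by $\bP^{(i)}$ changes $\rho$ and $\nu$ by $O(1/n)$. Also $\frac1n\Tr[\bSigma\bP^{(i)}]\ge\rho\ge\delta:=\tau(\gamma-1)/2$. Lemma~\ref{lem:forms}, applied conditionally to $\bP^{(i)}$ and $\tau\bP^{(i)}\bSigma\bP^{(i)}$, gives
\[
\|\rho_i-\rho\|_q+\|\nu_i-\nu\|_q\le Cn^{-1/2},\qquad \Prob\big(\min_i\rho_i<\delta/4\big)\le Cn^{1-q}.
\]
As $q>2$, almost surely $\min_i\rho_i\ge\delta/4$ for all large $n$. For such $n$, the vector $\bP^{(i)}\bx_i/(n\rho_i)$ lies in the row space of $\bX$ and is mapped to $\be_i$ by $\bX$, so it equals $\bX^\dagger\be_i$. Therefore $V_n=\frac1n\sum_i\nu_i/\rho_i^2$. Since $\nu\le C$ and $\rho,\rho_i\ge\delta/4$,
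\[
\Big|V_n-\frac{\nu}{\rho^2}\Big|\le\frac1n\sum_{i=1}^n\Big(\frac{|\nu_i-\nu|}{\rho_i^2}+\nu\Big|\frac1{\rho_i^2}-\frac1{\rho^2}\Big|\Big)\le\frac Cn\sum_{i=1}^n\big(|\nu_i-\nu|+|\rho_i-\rho|\big).
\]
The last expression has $L^q$ norm $O(n^{-1/2})$, so it tends to zero almost surely by \eqref{eq:bc}. At $a=0$ we have $g(m)=1/m$, and \eqref{eq:traces} gives $\nu/\rho^2\to\kappa(0)-1$. Hence, almost surely,
\begin{equation}\label{eq:var_interp}
V_n\to\kappa(0)-1=\mv.
\end{equation}

\subsection{Bias}
Apply Proposition~\ref{prop:equiv} with $\bTheta=\bbeta\bbeta^\top$ and $\psi(\mu)=b_\star\int(1+\mu x)^{-1}dG$. For each $\lambda\ge0$, almost surely,
\begin{equation}\label{eq:bias}
\bbeta^\top\bP_{a_1}\bSigma\bP_{a_1}\bbeta\to b_\star\,\kappa(a_1)\int\frac{x}{(1+m_1x)^2}\,dG.
\end{equation}
The limit is $b_\star\mb_\lambda$ when $\lambda>0$ and $b_\star\mb$ when $\lambda=0$.

\subsubsection*{Proof of Theorem~\ref{thm:ridge}}
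Insert \eqref{eq:var_ridge} and \eqref{eq:bias} into \eqref{eq:finite}.\qed

\subsubsection*{Proof of Theorem~\ref{thm:interp}}
Inserting \eqref{eq:var_interp} and \eqref{eq:bias} into \eqref{eq:finite} gives the limit. Neither $\mv$ nor $\mb$ depends on $w$, and $\mv>0$ by \eqref{eq:kappa}. Finally, $\varphi^2=\varphi+1$ implies
\[
c(w)=\frac1\varphi+\frac{(\varphi w-1)^2}{w(2-w)},
\]
so the limit is smallest exactly at $w=1/\varphi$.\qed

\section{Proof of Corollary~\ref{cor:convex}}\label{app:rest}
Since $G=H$, Proposition~\ref{prop:equiv} with $\bTheta=\bI/p$ identifies $\mb_\lambda$ as the limit of $\frac1p\Tr[\bP_{a_1}\bSigma\bP_{a_1}]$. Together with \eqref{eq:var_ridge}, this shows that almost surely, for all rational $w\in(0,1)$,
\[
\mb_\lambda=\lim_{n\to\infty}\frac1p\sum_j\frac{\lambda^2\|\bu_j\|_\bSigma^2}{(\lambda+w\ell_j)^2},\qquad
\frac{\mv_\lambda}{w(2-w)}=\lim_{n\to\infty}\frac1n\sum_{j:\,\ell_j>0}\frac{\ell_j\|\bu_j\|_\bSigma^2}{(\lambda+w\ell_j)(\lambda+(2-w)\ell_j)}.
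\]
Every summand is nonincreasing and log-convex in $w\in(0,1)$. Both properties pass to sums, and then to the two limits, which are positive and continuous in $w$. The limiting variance is the second limit times $\sigma^2(w^2+(1-w)^2)$. This factor is strictly decreasing on $(0,1/2]$. It is also strictly log-convex, because its logarithm has second derivative $8w(1-w)/(w^2+(1-w)^2)^2$.

Hence the limiting risk is log-convex and strictly convex on $(0,1)$, and strictly decreasing on $(0,1/2]$. The two monotone limits extend continuously to $w=1$, and so does the risk. It therefore has exactly one minimizer on $(0,1]$, which lies in $[1/2,1]$.\qed

\end{document}
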